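# Optimal Trainability Bounds for Deep Controlled-Layer Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Hsieh, Liu and Tao proved that a controlled-layer quantum neural network with $L$ blocks and $S$ measured qubits has mean squared gradient $\Omega(8^{-LS})$, however deep the blocks are. Under the same hypotheses, we determine the worst case exactly, at the level of probability distributions. In absolute value, the loss and its partial derivatives of every order stochastically dominate those of one explicit product function. This function is realized by a network and approached by generic deep networks. The optimal exponential rate of the squared gradient is therefore $(8/3)^{-LS}$ in the mean and $(64e^{-8G/\pi})^{-LS}\approx6.21^{-LS}$ with high probability, where $G$ is Catalan's constant. We also prove a boundary law, in which $LS$ is replaced by $S$ plus a rank that measures the coupling to the unmeasured qubits. For the ring architecture and arbitrary entangled inputs, it improves $2^{-O(LS)}$ to $2^{-O(L+S)}$.

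## I. Introduction

Quantum neural networks (QNNs) are parameterized circuits that, like classical networks, are usually trained by gradient methods from a random starting point. In deep unstructured circuits the initial gradient is exponentially small in the qubit number $N$ [2]. This barren plateau motivates the search for architectures with provable gradient bounds.

Zhang, Hsieh, Liu and Tao [1] proposed the controlled-layer QNN (CL-QNN), in which $S$ measured qubits interact through $L$ layers of CZ gates with an arbitrary circuit on the other qubits. For uniformly distributed angles they proved

$$
\mathbb E f^2\ge 8^{-LS}\tau^2,\qquad \mathbb E\|\nabla f\|^2\ge 12(L-1)S\,8^{-LS}\tau^2, \tag{1}
$$

where $f$ is the loss and $\tau$ is the expectation of $Z^{\otimes S}$ in the input state.

Equation (1) leaves three questions open.

1. What is the best possible bound?
2. How large is the gradient at a typical starting point? A mean square can be carried by rare points.
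3. When can the product $LS$ be removed from the exponent?

We answer the first two with matching upper and lower bounds. For the third we prove a boundary law that covers every repeated CZ layer and every brickwork pattern, for all inputs.

### A. Related Works

Many gradient bounds assume that the circuit consists of independent local 2-designs [3–6]. The closest to our boundary law is due to Napp [6]. For independent two-qubit 2-design gates and input $|0\rangle^{\otimes N}$, he proved $\mathbb Ef^2\ge3^{-S}5^{-g}$, where $g$ counts the gates between the measured qubits and the rest. The idea of paying only for the boundary is thus his. Our version needs no designs and no randomness on the unmeasured qubits. It uses ranks in place of gate counts, and it allows arbitrary inputs.

Letcher, Woerner and Zoufal [7] express the variance of circuits made of Clifford gates and Pauli rotations as a discrete average, which they bound through light cones. Crognaletti, Grossi and Bassi [8] study variances with transfer matrices that allow general intermediate channels. Our second-moment recursion is of this standard kind, and starts from Lemma 2 of [1]. Second moments alone do not give the distributional statements below.

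Bounds that decay only polynomially in $L$ are known for narrow initializations [9, 10], and plateaus can be removed by modifying the circuit [11]. We keep both the circuit and the uniform distribution of [1].

Two tools come from other areas. Hu and Paouris [12] applied stochastic domination one factor at a time to small-ball probabilities of random tensors. Tran et al. [13] proved the correlation inequality that we quote as Lemma 4.

**Table I.** Bounds for CL-QNNs with observable $Z^{\otimes S}$. The common factor $\tau^2$ is omitted. The total cut rank $R\le(L-1)S$ is defined in Section III A.

| Setting | Quantity | Lower bound |
|---|---|---|
| Any network and input [1] | $\mathbb E\Vert\nabla f\Vert^2$ | $12(L-1)S\,8^{-LS}$ |
| Any network and input (Theorem 2) | $\mathbb E\Vert\nabla f\Vert^2$ | $\frac{28}{3}LS\,(3/8)^{LS}$, optimal |
| Any network and input (Theorem 2) | typical $\Vert\nabla f\Vert^2$ | $(6.211\ldots+o(1))^{-LS}$, optimal |
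| Repeated CZ layer, any input (Theorem 4) | $\mathbb E\Vert\nabla f\Vert^2$ | $4(S+L-1)\,26^{-S}4^{-R}$ |

Section II fixes notation and Section III states the results. Section IV applies them to the three tasks considered in [1], and Section V concludes. The proofs are in the appendices.

## II. Preliminary

We write $R_P(\theta)=e^{-i\theta P}$. The first $S<N$ qubits are called *measured*. A *string* is an element of $\{I,X,Y,Z\}^{\otimes S}$, extended by the identity on the other qubits. Its weight $|P|$ is the size of its support, and it is *full* if $|P|=S$. For a set $A$ of measured qubits, $Z_A$ is the string with $Z$ on $A$ and $I$ elsewhere. We put $\mathbf Z=Z^{\otimes S}$.

Fix a full string $\sigma=\sigma_1\otimes\cdots\otimes\sigma_S$, and let $S_X$ be the number of its factors equal to $X$. For a circuit $V(\boldsymbol\theta)$ and an input state $\rho$, define

$$
f(\boldsymbol\theta)=\operatorname{Tr}[\sigma V(\boldsymbol\theta)\rho V(\boldsymbol\theta)^\dagger],\qquad \tau=\operatorname{Tr}[\mathbf Z\rho].
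$$

For real random variables, $\xi\succeq\eta$ means that $\Pr(|\xi|\ge t)\ge\Pr(|\eta|\ge t)$ for all $t$.

## III. Main results

### A. Controlled-layer QNNs

The CL-QNN of [1] is $V=V_L\cdots V_1$, where

$$
V_\ell=\Big(\bigotimes_{j=1}^S W_{j,\ell}\otimes W'_\ell\Big)\mathrm{CZ}_\ell,\qquad
W_{j,\ell}=R_X(\theta^{(3)}_{j,\ell})R_Y(\theta^{(2)}_{j,\ell})R_X(\theta^{(1)}_{j,\ell}).
$$

Here $\mathrm{CZ}_\ell$ is any product of CZ gates, and $W'_\ell$ is any unitary on the unmeasured qubits. The $3LS$ displayed angles are independent and uniform on $[0,2\pi]$, and all derivatives refer to them.

Our lower bounds hold for every fixed choice of the $W'_\ell$. They therefore persist if the $W'_\ell$ have independent random parameters, as in [1]. Including those parameters in the gradient can only increase its norm.

For one gate put $(a,b,c)=(2\theta^{(3)},2\theta^{(2)},2\theta^{(1)})$ and

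$$
\begin{aligned}
h_X&=\sin b\cos c,\\
h_Y&=-\sin a\cos b\cos c-\cos a\sin c,\\
h_Z&=\cos a\cos b\cos c-\sin a\sin c .
\end{aligned}
$$

The *reference function* is the following product of $LS$ independent factors:

$$
f_\star=\prod_{j=1}^S\Big(h_{\sigma_j}(\boldsymbol\theta_{j,L})\prod_{\ell=1}^{L-1}h_Z(\boldsymbol\theta_{j,\ell})\Big). \tag{2}
$$

We also need two ranks over $\mathbb F_2$. Let $\Gamma_\ell$ be the adjacency matrix of the graph whose edges are the gates of $\mathrm{CZ}_\ell$.

- The *cut rank* $r_\ell$ is the rank of the block $\Gamma_\ell^{\times}$ with unmeasured rows and measured columns. It is at most the number of gates crossing the cut.
- Let $D_\ell$ be the set of measured qubits joined to an unmeasured qubit by a path in this graph. Then $\tilde r_\ell$ is the rank of the columns of $\Gamma_\ell$ indexed by $D_\ell$.

We have $r_\ell\le\tilde r_\ell\le S$. Both ranks vanish if no gate crosses the cut. They coincide if the gates of the layer act on disjoint pairs, as in a brickwork circuit. Put $R=\sum_{\ell=2}^Lr_\ell$ and $\tilde R=\sum_{\ell=2}^L\tilde r_\ell$.

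### B. Trainability of CL-QNNs

The first theorem identifies the least favorable network.

**Theorem 1.** *For every CL-QNN, every input, and every partial derivative $\partial^\mu$ of any order, including order zero,*

$$
\partial^\mu f\succeq\tau\,\partial^\mu f_\star . \tag{3}
$$

*If $N\ge LS$, then for every $\tau\in[-1,1]$ there are a CL-QNN and an input for which $f=\tau f_\star$ identically.*

A single network thus minimizes all quantiles and all positive moments of every $|\partial^\mu f|$ at once.

To describe the gradient norm, let $G=0.91596\ldots$ be Catalan's constant, and put

$$
\lambda=6\ln2-\frac{8G}{\pi},\qquad e^\lambda=6.211\ldots,
$$

$$
m=\lambda(LS-S_X)+S_X\ln16,\qquad s^2=v(LS-S_X)+\frac{2\pi^2}{3}S_X .
$$

Here $v=\operatorname{Var}(\ln h_Z^2)$ is a positive absolute constant. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.**

*(i) For every CL-QNN, every input and every $p\ge1$, we have $\mathbb E\|\nabla f\|^p\ge|\tau|^p\,\mathbb E\|\nabla f_\star\|^p$. The second moments satisfy*

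$$
\mathbb Ef^2\ge\Big(\frac23\Big)^{S_X}\Big(\frac38\Big)^{LS}\tau^2,\qquad
\mathbb E\|\nabla f\|^2\ge\frac{28LS-4S_X}{3}\Big(\frac23\Big)^{S_X}\Big(\frac38\Big)^{LS}\tau^2 . \tag{4}
$$

*All these bounds are attained, for every $L$, $\sigma$ and $\tau$.*

*(ii) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that every CL-QNN and every input satisfy*

$$
\Pr\big(\|\nabla f\|^2\ge e^{-m-\varepsilon LS}\tau^2\big)\ge1-e^{-c_\varepsilon LS}. \tag{5}
$$

*(iii) Fix $\delta\in(0,1)$. Given $L$ and $\sigma$, let $q_\delta$ be the supremum of the numbers $q$ such that $\Pr(\|\nabla f\|^2\ge q\tau^2)\ge1-\delta$ for all $N$, all CL-QNNs and all inputs. As $LS\to\infty$,*

$$
\ln q_\delta=-m+s\,\Phi^{-1}(\delta)+O_\delta(\ln (LS)). \tag{6}
$$

For $S_X=0$, Eq. (4) improves Eq. (1) by a factor of order $3^{LS}$. If $S_X=0$ or $L\ge4$, then $m/(LS)$ is bounded by a constant smaller than $\ln8$. In that case the value that Eq. (1) guarantees on average is exceeded at all but an exponentially small fraction of starting points.

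The lower bounds in Theorems 1 and 2 use only that $\rho$ is Hermitian and that the entangling layers conserve $\mathbf Z$. Each $\mathrm{CZ}_\ell$ may therefore be replaced by any fixed channel whose adjoint fixes $\mathbf Z$. This includes dephasing of the measured qubits and arbitrary noise on the others.

The worst case also describes generic deep networks of full cut rank.

**Theorem 3.** *Let the input be $|0\rangle^{\otimes N}$ and let $r_\ell=S$ for all $\ell\ge2$. If the $W'_\ell$ are drawn independently from unitary 2-designs in dimension $d=2^{N-S}$, then*

$$
\mathbb E(f-f_\star)^2\le\frac d{d^2-1},\qquad \mathbb E\|\nabla f-\nabla f_\star\|^2\le\frac{12LS\,d}{d^2-1}.
$$

When the ranks are smaller, the exponent itself improves.

**Theorem 4.** *The bounds*

$$
\mathbb Ef^2\ge\beta\tau^2,\qquad \mathbb E\|\nabla f\|^2\ge4(S+L-1)\beta\tau^2 \tag{7}
$$

*hold in each of the following cases:*

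- *(a) $\beta=16^{-S}6^{-\tilde R}$, for every CL-QNN and every input;*
- *(b) $\beta=26^{-S}4^{-R}$, for every input, if $\mathrm{CZ}_2=\cdots=\mathrm{CZ}_L$;*
- *(c) $\beta=4^{-S-R}$, for every CL-QNN, if the reduced input state of the measured qubits is a product of single-qubit states.*

*Conversely, for any $r_2,\ldots,r_L\in\{0,\ldots,S\}$ there is a CL-QNN with these cut ranks, with $\tilde R=R$ and input $|0\rangle^{\otimes N}$, such that*

$$
\mathbb Ef^2\le(3/8)^{S+R},\qquad \mathbb E\|\nabla f\|^2\le12LS\,(3/8)^{S+R}.
$$

Blocks in which no gate crosses the cut cost nothing, however many there are and however strongly they entangle the measured qubits. The difficulty in (a) and (b) is that $\mathbf Z$ may be the only nonidentity string with nonzero expectation in the input. The observable must then return to this one string after being scrambled.

## IV. Applications

### A. Toy model

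The toy model of [1] has $S=1$, $L=2$, $\sigma=Z$, $\tau=1$, and CZ gates on a ring. Equation (1) gives $\mathbb Ef^2\ge1/64$ and $\mathbb E\|\nabla f\|^2\ge3/16$. Equation (4) gives $9/64$ and $21/8$. By Theorem 3, these are the exact limits as $N\to\infty$ when the deep blocks are 2-designs.

### B. Ising model

Consider the term $Z_1Z_2$ of the Ising Hamiltonian, with $L=6$ and $\tau=1$ as in [1]. The bound on its mean squared gradient rises from about $1.7\times10^{-9}$ to about $8.7\times10^{-4}$.

For a longer string on consecutive qubits, such as $X_1\cdots X_S$, the ring has $r_\ell\le2$. Theorem 4(b) gives

$$
\mathbb E\|\nabla f\|^2\ge4(S+L-1)\,26^{-S}16^{-(L-1)}\tau^2
$$

for every input and all $W'_\ell$. When $S,L=\Theta(\log N)$, this is $N^{-O(1)}\tau^2$, whereas Eq. (1) gives $N^{-\Theta(\log N)}\tau^2$.

### C. Binary classification

Take $k$ inputs $\rho^{(i)}$ with labels $y_i=\pm1$ and network outputs $f_i\in[-1,1]$. The empirical loss used in [1] is

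$$
\frac1k\sum_i|f_i-y_i|=1-\operatorname{Tr}[\sigma V\Delta V^\dagger],\qquad\Delta=\frac1k\sum_iy_i\rho^{(i)} .
$$

Since $\Delta$ is Hermitian, the derivative bounds of Theorems 1 and 2 apply to the empirical loss itself, with $\tau=\operatorname{Tr}[\mathbf Z\Delta]$.

## V. Conclusion

We have found the extremal distribution for uniformly initialized CL-QNNs, and from it the optimal mean-square and high-probability gradient bounds. The exponent $LS$ is unavoidable in general, but it drops to $O(S+R)$ under any of the following conditions: a repeated layer, layers of disjoint gates, or a product input.

We have not proved a bound $2^{-O(S+R)}\tau^2$ when the input and the sequence of layers are both arbitrary. In that case Theorem 4 uses $\tilde R$. As in [1], all results concern the initial gradient and do not assert that training converges.

## Appendix A: Technical Lemmas

For one gate $W$, define its Bloch rotation $B$ by $W^\dagger PW=\sum_QB_{PQ}Q$, with $P,Q\in\{X,Y,Z\}$. Then $B=B_x(a)B_y(b)B_x(c)$, a product of rotations about coordinate axes by independent uniform angles. Multiplying out gives $B_{PZ}=h_P$.

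**Lemma 1.** *For every $w\in\mathbb R^3$, every $P\in\{X,Y,Z\}$ and every derivative $\partial^\mu$ in the three angles of the gate,*

$$
\partial^\mu(Bw)_P\succeq w_Z\,\partial^\mu h_P .
$$

*Proof.* Apply to a fixed vector $u$ one of the three rotations, differentiated $k\ge0$ times in its parameter $\theta$. The axial component is unchanged if $k=0$ and becomes zero otherwise. The other two components have the joint law of $2^k\varrho\,(\cos t,\sin t)$. Here $t$ is uniform, and $\varrho$ is the length of the projection of $u$ on the plane of rotation.

Suppose that $|u_i|\ge|u'_i|$ for all three components. Then $\varrho\ge\varrho'$. Using the same $t$ for both vectors couples their images so that all three inequalities still hold.

Start from $u=w$ and $u'=(0,0,w_Z)$, and apply this coupling three times with independent choices of $t$. The final vectors have the laws of $\partial^\mu Bw$ and $w_Z\,\partial^\mu(h_X,h_Y,h_Z)$. ∎

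Define, in the order $I,X,Y,Z$,

$$
M_1=\begin{pmatrix}1&0&0&0\\0&1/2&1/4&1/4\\0&1/4&3/8&3/8\\0&1/4&3/8&3/8\end{pmatrix},\qquad M=M_1^{\otimes S}.
$$

**Lemma 2.** *We have $\mathbb EB=0$. The matrix $M$ is symmetric, stochastic and positive semidefinite. For a rotation layer $W_\ell=\bigotimes_jW_{j,\ell}$ and a string $P$, write $W_\ell^\dagger PW_\ell=\sum_Qc_{PQ}Q$. Then*

$$
\mathbb E[c_{PQ}c_{PQ'}]=\delta_{QQ'}M(P,Q).
$$

*Proof.* The mean of a uniform rotation is the projection on its axis, so $\mathbb EB=0$.

A uniform rotation replaces the mean squares of the two planar components by their average. Call these averaging maps $A_x$ and $A_y$. They are orthogonal projections, and $A_xA_yA_x$ is the lower block of $M_1$. This gives the properties of $M$, and also $\mathbb E(Bw)_P^2=\sum_QM_1(P,Q)w_Q^2$ for all $w$. Comparing coefficients proves the formula for one qubit. The general case follows by independence. ∎

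**Lemma 3.** *Let $x$ be a vector of independent bits. Suppose that each bit is either identically zero or takes both values with probability at least $p$. For every matrix $A$ over $\mathbb F_2$, $\Pr(Ax=0)\ge p^{\operatorname{rank}A}$.*

*Proof.* Among the columns belonging to nonconstant bits, choose a basis of their span. Condition on all other bits. Exactly one assignment of the chosen bits gives $Ax=0$, and there are at most $\operatorname{rank}A$ of these bits. ∎

**Lemma 4** (Tran et al. [13, Theorem 1])**.** *For every pure state $\psi$ of $n$ qubits,*

$$
\sum_{P\in\{X,Y,Z\}^{\otimes n}}\langle\psi|P|\psi\rangle^2\ge1 .
$$

Finally, the loss has frequencies in $\{0,\pm2\}$ in each angle. For any function $\phi$ with this property, Parseval's identity gives

$$
4\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2\le4k\,\mathbb E\phi^2, \tag{A1}
$$

where $k$ is the number of angles.

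## Appendix B: Proof of Theorem 1

Let $\rho_\ell$ be the state after $\ell$ blocks, with $\rho_0=\rho$. Put

$$
T_\ell(Q)=\operatorname{Tr}[Q\,\mathrm{CZ}_\ell\,\rho_{\ell-1}\mathrm{CZ}_\ell].
$$

This depends only on the angles of blocks before $\ell$. The unitary $W'_\ell$ commutes with every string, and $\mathrm{CZ}_\ell$ commutes with $\mathbf Z$. Hence, for full $P$,

$$
\operatorname{Tr}[P\rho_\ell]=\sum_{Q\text{ full}}T_\ell(Q)\prod_{j=1}^S(B_{j,\ell})_{P_jQ_j},\qquad T_\ell(\mathbf Z)=\operatorname{Tr}[\mathbf Z\rho_{\ell-1}]. \tag{B1}
$$

Apply $\partial^\mu$ to the sum. The factors in each term depend on disjoint sets of angles, so each factor receives its own part of the derivative.

Condition on all angles except those of gate $(1,\ell)$. The sum then has the form treated in Lemma 1. Deleting all terms with $Q_1\ne Z$ therefore makes it smaller in the order $\succeq$. This remains true after the conditioning is averaged out. Repeating the step for $j=2,\ldots,S$ gives

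$$
\partial^\mu\operatorname{Tr}[P\rho_\ell]\succeq\partial^\mu\Big(\operatorname{Tr}[\mathbf Z\rho_{\ell-1}]\prod_{j=1}^Sh_{P_j}(\boldsymbol\theta_{j,\ell})\Big). \tag{B2}
$$

The order $\succeq$ is preserved when both sides are multiplied by an independent random variable. Apply Eq. (B2) with $\ell=L$ and $P=\sigma$, and then with $P=\mathbf Z$ for $\ell=L-1,\ldots,1$. This proves Eq. (3).

For equality, take the input

$$
\rho=2^{-S}(I+\tau\mathbf Z)\otimes(|0\rangle\langle0|)^{\otimes(N-S)}.
$$

When $\tau=1$, the input $|0\rangle^{\otimes N}$ works as well. Let $\mathrm{CZ}_1$ be empty, let $W'_1$ apply a Hadamard gate to every unmeasured qubit, and let the other $W'_\ell$ be the identity. For $\ell\ge2$, let $\mathrm{CZ}_\ell$ join each measured qubit to its own, previously unused, unmeasured qubit. This needs $(L-1)S$ unmeasured qubits.

Let $Q\ne\mathbf Z$ be full, so that it contains an $X$ or a $Y$. Then $T_1(Q)=0$ because the input is diagonal. For $\ell\ge2$, the operator $\mathrm{CZ}_\ell Q\,\mathrm{CZ}_\ell$ has a factor $Z$ on a qubit that is still in the state $|+\rangle$, so $T_\ell(Q)=0$. Only $Q=\mathbf Z$ contributes to Eq. (B1), and $f=\tau f_\star$. ∎

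## Appendix C: Proof of Theorem 2

**Part (i).** On one gate, the substitution $(a,b,c)\mapsto(a,b+\pi,\pi-c)$ replaces $B$ by $B\operatorname{diag}(-1,-1,1)$. Averaging Eq. (B1) with its image under this substitution deletes the terms with $Q_j\ne Z$. The substitution is a measure-preserving isometry of the parameter space. By convexity, the averaging cannot increase $\mathbb E\|\nabla\,\cdot\,\|^p$. Performing it gate by gate, from the last block to the first, turns $f$ into $\tau f_\star$. This proves the first claim.

The function $h_Y$ is $h_Z$ with $a$ shifted by $\pi/2$, so the two have the same statistics. Direct integration, with derivatives taken in $\boldsymbol\theta$, gives

$$
\mathbb Eh_Z^2=\tfrac38,\quad \mathbb E\|\nabla h_Z\|^2=4\big(\tfrac38+\tfrac18+\tfrac38\big)=\tfrac72,\quad
\mathbb Eh_X^2=\tfrac14,\quad\mathbb E\|\nabla h_X\|^2=2 .
$$

By independence,

$$
\mathbb Ef_\star^2=(3/8)^{LS-S_X}4^{-S_X},\qquad
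\mathbb E\|\nabla f_\star\|^2=\big(\tfrac{28}3(LS-S_X)+8S_X\big)\,\mathbb Ef_\star^2 .
$$

Together with Theorem 1, this gives Eq. (4) and the cases of equality.

**Logarithmic moments.** Let $t$ be a uniform angle independent of $b$ and $c$. Then $h_Z^2$ has the law of

$$
\cos^2t\,(\cos^2b\cos^2c+\sin^2c). \tag{C1}
$$

We use the classical integrals

$$
\mathbb E\ln(u^2\cos^2t+\sin^2t)=2\ln\frac{1+|u|}2,\qquad
\mathbb E\ln(1+|\cos t|)=\frac{4G}\pi-\ln2,
$$

and $\operatorname{Var}(\ln\cos^2t)=\pi^2/3$. They give

$$
\mathbb E\ln h_Z^2=-2\ln2+2\Big(\frac{4G}\pi-2\ln2\Big)=-\lambda .
$$

Similarly, $\ln h_X^2$ has mean $-\ln16$ and variance $2\pi^2/3$.

Expression (C1) shows that $v\ge\pi^2/3$. It is also at least $\cos^2t\sin^2c$, so $\mathbb E|h_Z|^{-1/2}<\infty$, and the same holds for $h_X$. Since $|h_P|\le1$, each $\ln h_P^2$ has a finite moment generating function near zero.

Put $n=LS$. Then $\xi=\ln f_\star^2$ is a sum of $n$ independent variables, each having one of two fixed laws. Its mean is $-m$ and its variance is $s^2=\Theta(n)$.

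**Part (ii).** For each $P$, differentiating $h_P$ in $c$ is the same as shifting $c$ by $\pi/2$. Thus $\partial f_\star/\partial\theta^{(1)}_{1,1}$ has the law of $2f_\star$. Theorem 1, applied to this one derivative, gives

$$
\Pr\big(\|\nabla f\|^2<e^y\tau^2\big)\le\Pr(\xi\le y)\qquad\text{for all }y. \tag{C2}
$$

For all sufficiently small $z>0$ we have $\mathbb Ee^{-z(\xi+m)}\le e^{Cnz^2}$, with $C$ an absolute constant. Hence $\Pr(\xi\le-m-\varepsilon n)\le e^{-n(z\varepsilon-Cz^2)}$. Choosing $z$ small in terms of $\varepsilon$ proves Eq. (5).

**Part (iii).** The Berry–Esseen theorem for independent summands gives

$$
\sup_z|\Pr(\xi\le-m+sz)-\Phi(z)|=O(n^{-1/2}).
$$

For a large constant $C'$ and large $n$, put

$$
y_\pm=-m+s\,\Phi^{-1}(\delta\pm C'n^{-1/2})=-m+s\,\Phi^{-1}(\delta)+O_\delta(1).
$$

Then $\Pr(\xi\le y_-)\le\delta$, and Eq. (C2) gives $\ln q_\delta\ge y_-$.

For the upper bound, use the network with $f=f_\star$, and denote the factors in Eq. (2) by $h_1,\ldots,h_n$. Each first derivative of a factor is at most $2$ in absolute value. Therefore, almost surely,

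$$
\|\nabla f_\star\|^2\le12f_\star^2\sum_kh_k^{-2}.
$$

Markov's inequality for $|h_k|^{-1/2}$ and a union bound give $\Pr(\min_k|h_k|<n^{-4})=O(1/n)$. Consequently

$$
\Pr\big(\|\nabla f_\star\|^2\le12n^9e^{y_+}\big)\ge\Pr(\xi\le y_+)-O(1/n)>\delta .
$$

Thus $\ln q_\delta\le y_++\ln(12n^9)$, which proves Eq. (6). ∎

## Appendix D: Proof of Theorem 3

For a string $Q$, let $x(Q)\in\mathbb F_2^S$ mark the positions of $X$ and $Y$. Up to a phase, conjugation by $\mathrm{CZ}_\ell$ multiplies $Q$ by $Z$ on the qubits marked by $\Gamma_\ell(x(Q),0)$. The result is trivial on the unmeasured qubits exactly when $\Gamma_\ell^\times x(Q)=0$.

Let $Q\ne\mathbf Z$ be full. Then $T_1(Q)=0$. For $\ell\ge2$ the matrix $\Gamma^\times_\ell$ is injective, so

$$
\mathrm{CZ}_\ell Q\,\mathrm{CZ}_\ell=\pm Q'\otimes E
$$

with $E$ a nonidentity Pauli operator. Hence $T_\ell(Q)=\pm\operatorname{Tr}[EW'_{\ell-1}JW'^\dagger_{\ell-1}]$. Here $J$ is the partial trace, over the measured qubits, of $Q'$ times the state just before $W'_{\ell-1}$ and after the rotations of block $\ell-1$. It is Hermitian, independent of $W'_{\ell-1}$, and of trace norm at most one. The second-moment formula for a 2-design gives

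$$
\mathbb E_{W'_{\ell-1}}T_\ell(Q)^2=\frac d{d^2-1}\Big(\operatorname{Tr}J^2-\frac{(\operatorname{Tr}J)^2}d\Big)\le\frac d{d^2-1}.
$$

Take $P=\mathbf Z$ for $\ell<L$ and $P=\sigma$ for $\ell=L$. Let $e_\ell$ be the mean squared difference between $\operatorname{Tr}[P\rho_\ell]$ and the product of the factors of $f_\star$ in blocks $1,\ldots,\ell$. Equation (B1) and Lemma 2 give

$$
e_\ell=M(P,\mathbf Z)\,e_{\ell-1}+\sum_{Q\text{ full},\,Q\ne\mathbf Z}M(P,Q)\,\mathbb ET_\ell(Q)^2,\qquad e_0=0 .
$$

The right side is a convex combination, so $e_L\le d/(d^2-1)$ by induction. The gradient estimate follows from Eq. (A1). ∎

## Appendix E: Proof of Theorem 4

Inequalities between matrices or vectors in this appendix are entrywise.

**Reduction to a matrix product.** Put $C_\ell(Q,Q')=1$ if $\mathrm{CZ}_\ell Q\,\mathrm{CZ}_\ell=\pm Q'$ for strings $Q,Q'$, and $C_\ell(Q,Q')=0$ otherwise. This matrix is symmetric, and $C_\ell(Z_A,Z_A)=1$ for all $A$. As noted in Appendix D, row $Q$ has sum one if $\Gamma_\ell^\times x(Q)=0$, and sum zero otherwise. Lemma 3 with $p=1/4$ therefore shows that

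$$
\text{every row sum of }MC_\ell\text{ is at least }4^{-r_\ell}. \tag{E1}
$$

Define $g_\ell(P)=\mathbb E\operatorname{Tr}[P\rho_\ell]^2$ and $\gamma_\ell(P)=\mathbb E\|\nabla\operatorname{Tr}[P\rho_\ell]\|^2$. Apply Lemma 2 to $\operatorname{Tr}[P\rho_\ell]=\sum_Qc_{PQ}T_\ell(Q)$ and to its derivatives in earlier angles. Discard the nonnegative terms with $\Gamma_\ell^\times x(Q)\ne0$. This gives

$$
g_\ell\ge MC_\ell\,g_{\ell-1},\qquad \gamma_\ell(P)\ge(MC_\ell\gamma_{\ell-1})(P)+4|P|\,g_\ell(P). \tag{E2}
$$

The last term comes from the angles of block $\ell$. For each gate on the support of $P$, the function has mean zero in that gate's three angles, so the first inequality in Eq. (A1) applies to them.

Put $u_\ell=MC_\ell\cdots MC_1g_0$. The matrices $MC_\ell$ never connect a nonidentity string to the identity. Induction in Eq. (E2) therefore gives, for $P\ne I$,

$$
g_\ell(P)\ge u_\ell(P),\qquad\gamma_\ell(P)\ge4(|P|+\ell-1)\,u_\ell(P).
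$$

It remains to prove $u_L(\sigma)\ge\beta\tau^2$. Let $K=MC_L\cdots MC_2M$, with $K=M$ if $L=1$. Then

$$
u_L(\sigma)\ge\sum_AK(\sigma,Z_A)\operatorname{Tr}[Z_A\rho]^2\ge K(\sigma,\mathbf Z)\,\tau^2 . \tag{E3}
$$

For $L=1$ we have $K(\sigma,\mathbf Z)\ge4^{-S}$, which settles all three cases. Assume from now on that $L\ge2$.

**Case (a).** We first remove the coupling to the unmeasured qubits, at a cost controlled by the rank.

Fix $\ell\ge2$ and write $D=D_\ell$. Let $\mathrm{CZ}^0_\ell$ consist of the gates between measured qubits outside $D$. No other gate of the layer touches those qubits. The matrix associated with $\mathrm{CZ}^0_\ell$ has the form $C^0_\ell=I_D\otimes C'$.

Let $\Pi$ be the diagonal projection onto the strings on $D$ whose vector $x$ is annihilated by the $D$-columns of $\Gamma_\ell$. The remaining gates fix such strings up to sign, so $C_\ell\ge\Pi\otimes C'$. With $M_D=M_1^{\otimes D}$, we claim that

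$$
M_D\Pi M_D\ge6^{-\tilde r_\ell}M_D^2 . \tag{E4}
$$

Consider an entry $(P,P')$. Both sides vanish unless $P$ and $P'$ have the same support. If they do, the ratio $(M_D\Pi M_D)(P,P')/M_D^2(P,P')$ is the probability that a random string $Q$ is selected by $\Pi$. The letters of $Q$ are independent, with laws

$$
\Pr(Q_j=q)=\frac{M_1(P_j,q)M_1(q,P'_j)}{M_1^2(P_j,P_j')}.
$$

Off the support, $Q_j=I$. On the support, $\Pr(Q_j=Z)$ equals $1/6$, $3/10$ or $9/22$, according as two, one or none of $P_j,P'_j$ equal $X$. Lemma 3 with $p=1/6$ proves Eq. (E4).

It follows that $MC_\ell M\ge6^{-\tilde r_\ell}MC^0_\ell M$. This replacement leaves both neighboring factors $M$ in place, so it can be made for each $\ell$ in turn. We obtain

$$
K\ge6^{-\tilde R}MHM,\qquad H=C_L^0MC^0_{L-1}\cdots MC_2^0 .
$$

Let $U=\mathrm{CZ}^0_LW_{L-1}\mathrm{CZ}^0_{L-1}\cdots W_2\mathrm{CZ}^0_2$, a random unitary on the measured qubits. Repeated use of Lemma 2 gives

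$$
H(P,Q)=\mathbb E\big(2^{-S}\operatorname{Tr}[PUQU^\dagger]\big)^2 .
$$

Up to sign, the quantity being squared is the expectation of $P\otimes Q$ in the pure state $2^{-S/2}\sum_zU|z\rangle\otimes|z\rangle$. Lemma 4 on $2S$ qubits thus yields $\sum_{P,Q\text{ full}}H(P,Q)\ge1$.

Every entry of $M$ between full strings is at least $4^{-S}$. Hence $K(\sigma,\mathbf Z)\ge16^{-S}6^{-\tilde R}$, and Eq. (E3) proves (a).

**Case (b).** Write $C$ and $r$ for the common matrix and rank, so that $K=M(CM)^{L-1}$. Each nonidentity row of $M_1$ is at least $2/3$ times row $Z$. Therefore

$$
K(\sigma,\mathbf Z)\ge(2/3)^SK(\mathbf Z,\mathbf Z).
$$

Put $k=\lfloor(L-1)/2\rfloor$, and let $w^T$ be row $\mathbf Z$ of $(MC)^k$. By Eq. (E1), $\|w\|_1^2\ge4^{-2kr}\ge4^{-R}$.

If $L-1=2k$, symmetry gives $K(\mathbf Z,\mathbf Z)=w^TMw$. The matrix $M$ is positive semidefinite and fixes the constant vector in dimension $4^S$. Hence $w^TMw\ge4^{-S}\|w\|_1^2$.

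If $L-1=2k+1$, let $w(A)$ be the mass of $w$ on strings with support $A$. Then

$$
K(\mathbf Z,\mathbf Z)=(Mw)^TC(Mw)\ge\sum_A(Mw)(Z_A)^2\ge\sum_A16^{-|A|}w(A)^2\ge17^{-S}\|w\|_1^2 .
$$

The last step is the Cauchy–Schwarz inequality, with $\sum_A16^{|A|}=17^S$.

In both cases $K(\sigma,\mathbf Z)\ge(2/51)^S4^{-R}\ge26^{-S}4^{-R}$, which proves (b).

**Case (c).** For a product state, $\operatorname{Tr}[Z_A\rho]^2\ge\tau^2$ for every $A$. Every row of $M$ gives mass at least $4^{-S}$ to the strings $Z_A$. Together with Eq. (E1), this gives $\sum_AK(\sigma,Z_A)\ge4^{-S-R}$. The first inequality in Eq. (E3) proves (c).

**Converse.** Use the network of Appendix B with input $|0\rangle^{\otimes N}$, but in layer $\ell\ge2$ couple only the first $r_\ell$ measured qubits to fresh unmeasured qubits. Then $\tilde r_\ell=r_\ell$.

Every discarded term contains $Z$ on a fresh $|+\rangle$ qubit and vanishes. Thus the first inequality in Eq. (E2) is an equality, and $\mathbb Ef^2=u_L(\sigma)$.

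This quantity factorizes over the measured qubits. A qubit with $k$ crossing gates contributes $k+1$ factors of the form $M_1^t(P,Z)$, with $t\ge1$. Each is an average of entries in column $Z$ of $M_1$, and so is at most $3/8$. There are $S+R$ factors in total, which gives $\mathbb Ef^2\le(3/8)^{S+R}$. The gradient bound follows from Eq. (A1). ∎
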